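\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Minimax detection of sparse localized signals\\ under Gaussian blur in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar signal consists of at most $s$ compactly supported wavelets of scale $2^{-j}$, with unknown positions in a fixed square and arbitrary real coefficients. It is blurred by a fixed Gaussian kernel and observed in white noise of level $\sigma$. We ask how large the norm of the blurred signal must be for detection. As $s\to\infty$, the norm $\sigma\sqrt s\,(\log s)^{-\kappa}$ suffices for every $\kappa<1/4$, uniformly in $j$. On fine scales, $j\ge 8s\log s$, every test is asymptotically powerless in the minimax sense at the norm $c\,\sigma\sqrt s\,(\log s)^{-3/4}$. On these scales the threshold is therefore $\sigma\sqrt s$ with a logarithmic correction that cannot be removed; its exact exponent remains open. The same bounds hold for signed point sources without a separation condition. The lower bound comes from random holomorphic discs, and the upper bound from a packing inequality in phase space.
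\end{abstract}

\textit{Keywords:} Minimax signal detection, deconvolution, sparse alternatives, super-resolution, coherent states.

\textit{AMS classification numbers:} 62G10, 62C20, 65J22, 30H20, 60G15.

\section{Introduction}

An optical instrument records a blurred version of the object in front of it. In microscopy, for instance, the blur is often modelled by a Gaussian point spread function, and the structures of interest can be much smaller than its width. Such structures may be impossible to resolve, but one can still ask whether any of them are present. We study this question in the model
\begin{equation}\label{eq:model}
Y_\sigma=Af+\sigma\xi,\qquad Af=h*f,\qquad h(y)=\sqrt{2/\pi}\;e^{-|y|^2},\quad y\in\R^2,
\end{equation}
where $\xi$ is Gaussian white noise on $L^2(\R^2)$. Given a compactly supported function $\psi$, for example a wavelet, let
\[
u_{j,l}(x)=2^j\psi(2^jx-l),\qquad l\in I_j=\{l\in\Z^2:\ 2^{-j}l\in[-1,1]^2\},\quad j\in\N_0 .
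\]
We write $\mathcal F_{j,s}$ for the set of real linear combinations of at most $s$ of the functions $u_{j,l}$, $l\in I_j$, and test
\begin{equation}\label{eq:test}
H_0:f=0\qquad\text{against}\qquad H_1: f\in\mathcal F_{j,s},\ \|Af\|\ge\mu .
\end{equation}

Pohlmann, Werner and Munk \cite{pwm} developed a minimax theory for localized alternatives in inverse problems. For a single anomaly, normalized by $\|Af\|$ as in \eqref{eq:test}, they found the boundary $\sigma\sqrt{2\log N}$ for $N$ candidates whose images have few positive correlations. They also found an exception \cite[Lemma 3.7]{pwm}: under a smooth periodic convolution, a single wavelet is detectable as soon as $\mu/\sigma\to\infty$, however fine its scale. The blur makes the images of nearby candidates so similar that not knowing the position costs only a constant factor. They leave sparse alternatives as an open question.

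\subsection{Aim of the paper}

We investigate how far the effect in their Lemma 3.7 extends to $s$ anomalies in model \eqref{eq:model}. If the positions are known, the threshold has order $\sigma s^{1/4}$. If they are unknown, a $\chi^2$-test and a scan over supports give upper bounds of order $\sigma2^{j/2}$ and $\sigma\sqrt{sj}$, which both diverge with $j$.

One part of the effect survives: the threshold is bounded uniformly in $j$. The other part fails. Our lower bound shows that on fine scales the unknown positions raise the threshold from $\sigma s^{1/4}$ to almost $\sigma s^{1/2}$. More precisely, for every $\kappa<1/4$, large $s$ and $j\ge8s\log s$, the threshold $\mu^*_{j,s}$ satisfies
\[
c\,\sigma\,\frac{\sqrt s}{(\log s)^{3/4}}\ \le\ \mu^*_{j,s}\ \le\ \sigma\,\frac{\sqrt s}{(\log s)^{\kappa}} .
\]

The logarithms have a geometric origin. Phase space, which records position and frequency, has four dimensions. We show that at large scales a blurred sparse signal occupies an at most two-dimensional part of it, and that this part can be as irregular as a Brownian path. Two such sets in four dimensions are on the borderline between meeting and missing each other. As a result, every scale contributes about equally to the second moment computations behind both bounds.

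\subsection{Connection to existing literature}

For $N$ orthonormal images, the squared separation rate against $s$-sparse alternatives is $\sigma^2s\log(1+N/s^2)$ if $s\le\sqrt N$ and $\sigma^2\sqrt N$ otherwise \cite{baraud,cct}. Inverse problems with sparsity in the singular basis are treated in \cite{llm}, and sparse regression with random or weakly correlated designs in \cite{itv,acp}. These results do not cover \eqref{eq:test}, where the correlation of neighbouring images tends to one. Neither does the Riesz sequence condition in \cite[Section 3.2]{pwm}.

Besides \cite{pwm}, the closest work is that of Butucea, Delmas, Dutfoy and Hardy \cite{bddh}. They test for sums of translated features in one dimension, including Gaussians. Their bounds that exploit sparsity assume a minimal distance between the positions, and they are compared with lower bounds from sparse regression. Here no separation is assumed, and the lower bound is generated by clusters.

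Several of our tools have earlier sources. We use Bargmann's representation \cite{bargmann}, in which a sum of Gaussians is a superposition of coherent states; see \cite{cc} for approximation by such superpositions with arbitrary complex centres. The lower bound follows the second moment method \cite{is}. Priors on random paths, controlled by their intersections, were used for detection in \cite{achz}. The idea of collecting a logarithm over many scales with a polynomial statistic comes from directed polymers in dimension $1+2$ \cite{lacoin,bl}. Our packing inequality is modelled on Lelong's lower bound for the area of a complex curve, and its proof uses a Bergman--Weil integral.

\subsection{Outline}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:results} states the two bounds and the geometric lemmas behind them, and gives examples. Section \ref{sec:disc} lists what remains open, and Section \ref{sec:proofs} contains the proofs.

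\section{Preliminaries}\label{sec:prelim}

\subsection{Model assumptions}

Observing \eqref{eq:model} means observing the independent variables $\langle Y_\sigma,w_\lambda\rangle\sim\mathcal N(\langle Af,w_\lambda\rangle,\sigma^2)$ for a real orthonormal basis $(w_\lambda)$. The noise level is known. We assume only that $\psi\in L^2(\R^2)$ is real, compactly supported and not zero. Then there is a smallest $r\ge0$ such that some moment of order $r$ of $\psi$ does not vanish. Put
\[
\psi_j=2^{j(2+r)}\psi(2^j\cdot),\qquad p(\omega)=(-1)^r\sum_{|\alpha|=r}\frac{\omega^\alpha}{\alpha!}\int x^\alpha\psi(x)\,dx .
\]
The image $Au_{j,l}$ is a positive multiple of $\psi_j*h(\cdot-2^{-j}l)$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|\psi_j*h-p(\partial)h\|\le C2^{-j}.
\end{equation}

\subsection{Notation}

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\R^2)$, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may change from line to line and may depend on $\psi$ and $\kappa$, but not on $s$, $j$ or $\sigma$. We set $\hat g(\omega)=\int g(y)e^{-i\omega\cdot y}dy$, where the dot product is bilinear. The blurred point sources form the cone
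\[
\mathcal C_s=\Big\{\sum_{x\in X}c_xh(\cdot-x):\ X\subset[-1,1]^2,\ |X|\le s,\ c_x\in\R\Big\}.
\]
For $z\in\C^2$ define
\[
E(z)(y)=\sqrt{2/\pi}\;e^{z\cdot z/2-(y-z)\cdot(y-z)},\qquad e(z)=e^{-|z|^2/2}E(z),\qquad \tilde v(z)=\langle v,e(z)\rangle .
\]
The map $E$ is entire, and $\langle E(z),E(z')\rangle=e^{z\cdot\bar z'}$. Up to a constant phase, the \emph{coherent state} $e(z)$ is the unit vector $h(y-\Re z)e^{2iy\cdot\Im z}$. For real $x$ we have $e(x)=h(\cdot-x)$. We use the classical formulas \cite{bargmann}
\begin{equation}\label{eq:barg}
v=\pi^{-2}\int_{\C^2}\tilde v(z)e(z)\,dz,\qquad g(x)=\pi^{-2}\int_{\C^2}g(z)e^{x\cdot\bar z-|z|^2}dz,
\end{equation}
valid for $v\in L^2(\R^2)$ and for entire $g$ with $\int|g|^2e^{-|z|^2}dz<\infty$. Here $dz$ is Lebesgue measure.

\subsection{Testing and distinguishability}

Let $\Prob_v$ be the law of $v+\sigma\xi$. The minimax sum of errors in \eqref{eq:test} is
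\[
\gamma_{j,s}(\mu)=\inf_\phi\Big[\Prob_0(\phi=1)+\sup_{f\in\mathcal F_{j,s},\ \|Af\|\ge\mu}\Prob_{Af}(\phi=0)\Big],
\]
with the infimum over all tests. It is nonincreasing in $\mu$, nondecreasing in $s$, and depends on $\mu$ and $\sigma$ only through $\mu/\sigma$. For a fixed $\delta\in(0,1)$ the \emph{detection threshold} is
\[
\mu^*_{j,s}=\inf\{\mu:\gamma_{j,s}(\mu)\le\delta\}.
\]

\section{Results}\label{sec:results}

\subsection{An upper bound for the detection threshold}

\begin{theorem}\label{thm:upper}
For every $\kappa<1/4$,
\[
\sup_{j\ge0}\ \gamma_{j,s}\big(\sigma\sqrt s\,(\log s)^{-\kappa}\big)\to0\qquad\text{as }s\to\infty .
\]
\end{theorem}

By monotonicity in $s$, it follows that $\sup_j\mu^*_{j,s}/\sigma<\infty$ for every fixed $s$. This is the sparse counterpart of \cite[Lemma 3.7]{pwm} in our model. For $2^j\ge s^{3/4}$ the test statistic is a polynomial in the data that depends neither on $j$ nor on $\psi$. Its degree depends only on $\kappa$.

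\subsection{A lower bound for the detection threshold}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$, depending only on $\psi$, such that
\[
\inf_{j\ge8s\log s}\ \gamma_{j,s}\big(c\,\sigma\sqrt s\,(\log s)^{-3/4}\big)\to1\qquad\text{as }s\to\infty .
\]
\end{theorem}

Some restriction on the scale is necessary, because $\mu^*_{j,s}=O(\sigma2^{j/2})$. The signals used in the proof are strongly localized: all their wavelets lie in a disc around the origin whose radius tends to zero. The construction relies on cancellation between large coefficients of both signs.

\begin{corol}\label{cor}
Fix $\delta\in(0,1)$ and $\kappa<1/4$. For all sufficiently large $s$ and all $j\ge8s\log s$,
\[
c\,\sigma\sqrt s\,(\log s)^{-3/4}\le\mu^*_{j,s}\le\sigma\sqrt s\,(\log s)^{-\kappa}.
\]
In particular, there is no exponent $\beta$ for which $\sup_j\mu^*_{j,s}$ has order $\sigma s^\beta$.
\end{corol}

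\paragraph{Remark:} If the $s$ positions are known, the minimax root mean squared error for estimating $Af$ is $\sigma\sqrt s$. On fine scales, detection with unknown positions is possible below this level, but only by a logarithmic factor.

\subsection{Sparse signals in phase space}

Each theorem rests on a deterministic lemma. The first limits the region on which $\tilde v$ is not negligible. It requires no information on the coefficients or on the distances between the sources.

\begin{lemma}\label{lem:packing}
There is an absolute constant $K$ with the following property. Let $v=\sum_{x\in X}c_xh(\cdot-x)$ with $X\subset\R^2$, $|X|\le s$ and $\|v\|=1$, and let $k\in\N$. Suppose that $w_1,\dots,w_N\in\C^2$ have distance at least $K\sqrt k$ from each other and from $X$, and that $|\tilde v(w_i)|\ge e^{-k}$ for all $i$. Then $N\le2s/k$.
\end{lemma}

Thus, at a large radius $\rho$, the signal meets $O(s/\rho^2)$ separated balls, as a complex curve of area $s$ would. The second lemma goes in the opposite direction and produces sparse signals from curves.

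\begin{lemma}\label{lem:disc}
Let $\Gamma(\zeta)=\sum_{l\ge1}\Gamma_l\zeta^l$, with $\Gamma_l\in\R^2$, converge in a neighbourhood of the closed unit disc. There is a scalar function $H$, holomorphic near that disc and with real Taylor coefficients, such that
\[
F(\zeta)=e^{-H(\zeta)}E(\Gamma(\zeta))=\sum_{l\ge0}F_l\zeta^l
\]
satisfies $\|F(\zeta)\|=1$ for $|\zeta|=1$, and
\[
\sum_l l\,\|F_l\|^2=D(\Gamma):=\sum_l l\,|\Gamma_l|^2 .
\]
\end{lemma}

The number $\pi D(\Gamma)$ is the area of the disc parametrized by $\Gamma$. If $s$ is much larger than this area, then the coherent states along the boundary are, on average, close to the span of $F_0,\dots,F_{s-1}$. These $s$ vectors can be approximated by finite differences of $F$ at $s$ real points, and hence by $s$ real sources near the origin. The boundary curve itself may be very rough.

\subsection{Examples}\label{sec:examples}

\subsubsection*{Wavelets and pixels}
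The results apply to tensor products of Daubechies wavelets and scaling functions, with any number of vanishing moments. For $\psi=1_{[0,1]^2}$ they concern images with at most $s$ nonzero pixels.

\subsubsection*{Point sources}
Both theorems hold for the alternative $\{v\in\mathcal C_s:\|v\|\ge\mu\}$, where $v$ is the mean of $Y_\sigma$ and no scale $j$ is involved. The proofs apply with $\psi_j$ replaced by the Dirac mass, $r=0$ and $p=1$.

\subsubsection*{Collinear point sources}
The second dimension is essential for the lower bound. Suppose that $v\in\mathcal C_s$ is a unit vector whose sources lie on the first coordinate axis. Then $v=\sum_n v_ne_n$ for the orthonormal system defined by $E(t,0)=\sum_n t^ne_n/\sqrt{n!}$, and
\[
\frac1\pi\int_{|t|^2>T}|\tilde v(t,0)|^2dt=\sum_nv_n^2\int_T^\infty\frac{x^ne^{-x}}{n!}\,dx .
\]
By \eqref{eq:confine} below, the left side tends to zero for $T=Cs$. So almost all of the energy lies in the coordinates $n\le2T$, and a $\chi^2$-test detects such signals at the rate $\sigma s^{1/4}$.

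\section{Discussion}\label{sec:disc}

The two theorems identify the power of $s$ on fine scales and show that a logarithmic correction is present. They do not identify its exponent. Lemma \ref{lem:packing} allows $s/\rho^2$ balls at every radius $\rho$ simultaneously. In the construction, each dyadic scale uses up its own share of the area, which costs a factor $\log s$. We expect this cost to be unavoidable, and hence the exponent $3/4$ to be correct, but we have not proved this.

The condition $j\ge8s\log s$ comes from a crude finite difference approximation, and we do not know the threshold on all coarser scales. The lower bound also does not apply to nonnegative or moderately sized coefficients.

\section{Proofs}\label{sec:proofs}

We take $\sigma=1$. In the proofs of the two theorems, $s$ is large.

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
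If $2^j<s^{3/4}$, the images $Au_{j,l}$ span a space of dimension at most $9s^{3/2}$. The $\chi^2$-test on this space succeeds when $\mu/s^{3/8}\to\infty$. From now on let $2^j\ge s^{3/4}$. Under the alternative, $Af$ is a multiple of $\psi_j*v$ for some unit vector $v\in\mathcal C_s$.

\paragraph{Localization in phase space.}
Apply Lemma \ref{lem:packing} with $N=1$ and $k=\lfloor|z|^2/(4K^2)\rfloor>2s$. This gives an absolute constant $C_1$ such that
\begin{equation}\label{eq:confine}
|\tilde v(z)|\le\min\{e^{-2s},e^{-c|z|^2}\}\qquad\text{for }|z|\ge C_1\sqrt s .
\end{equation}
Hence $\mathcal E=\{z:|\tilde v(z)|\ge e^{-\sqrt s}\}$ lies in the ball of radius $C_1\sqrt s$. For $\rho\ge s^{1/3}$, apply the lemma with $k=\lfloor\rho^2/K^2\rfloor\ge\sqrt s$ to a maximal $\rho$-separated subset of $\mathcal E\cap\{|z|\ge\rho+2\}$. We obtain that
\begin{equation}\label{eq:cover}
\mathcal E\ \text{is covered by at most $1+Cs/\rho^2$ balls of radius }2\rho .
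\end{equation}

\paragraph{The effect of the wavelet.}
We claim that
\begin{equation}\label{eq:notsmall}
\|\psi_j*v\|\ge cs^{-5r}.
\end{equation}
The Fourier transform of $e(z)$ is bounded by $Ce^{-|\omega-2\Im z|^2/4}$. So \eqref{eq:barg} and \eqref{eq:confine} show that $|\hat v|\le Cs^2$, and that all but $o(1)$ of the energy of $\hat v$ lies in a disc $|\omega|\le C\sqrt s$. Choose a unit vector $a$ with $p(a)\ne0$. Uniformly on this disc,
\[
\partial_a^r\hat\psi_j(\omega)=(\partial_a^r\hat\psi)(2^{-j}\omega)=i^rr!\,p(a)+o(1).
\]
For $r=0$ this proves the claim. For $r\ge1$ we use the standard sublevel estimate: if the $r$-th derivative of a real function has modulus at least $c$ on an interval, then the function has modulus at most $\epsilon$ on a subset of length at most $C\epsilon^{1/r}$. Apply it to $\Re(i^{-r}\hat\psi_j)$ on the chords parallel to $a$. The part of the disc where $|\hat\psi_j|\le s^{-5r}$ has area $O(s^{-9/2})$, so it carries $O(s^{-1/2})$ of the energy of $\hat v$. This proves \eqref{eq:notsmall}.

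\paragraph{A sequence model.}
There is a smooth, compactly supported window $\chi$ such that the functions
\[
\sqrt2\,\chi(t-n)\cos\big(\pi(m+\tfrac12)(t-n)\big),\qquad (n,m)\in\Z\times\N_0,
\]
form an orthonormal basis of $L^2(\R)$ \cite{cm}. Let $w_\lambda$, $\lambda\in(\Z\times\N_0)^2$, be their tensor products. Define the Lipschitz map
\[
\Theta(z)=\big(\Re z_1,\tfrac2\pi|\Im z_1|,\Re z_2,\tfrac2\pi|\Im z_2|\big).
\]
By Taylor's formula, $\psi_j*e(z)$ is a superposition, with bounded total weight, of bounded translates of the $r$-th derivatives of $e(z)$. Gaussian decay and integration by parts therefore give, for every $M$,
\[
|\langle\psi_j*e(z),w_\lambda\rangle|\le C_M(1+|z|)^r(1+|\lambda-\Theta(z)|)^{-M}.
\]
Let $S$ be the set of indices within distance $s^{1/3}$ of $\Theta(\mathcal E)$. Split the first integral in \eqref{eq:barg} into $\mathcal E$ and its complement. The last bound and \eqref{eq:confine} show that the coefficients of $\psi_j*v$ outside $S$ have $\ell^2$-norm $O(s^{-M})$ for every $M$. By \eqref{eq:notsmall}, the coefficients $\theta_\lambda=\langle Af,w_\lambda\rangle$ satisfy
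\begin{equation}\label{eq:half}
\sum_{\lambda\in S}\theta_\lambda^2\ge\tfrac12\|Af\|^2 .
\end{equation}
The set $S$ lies in a lattice cube $\mathcal Q$ that depends only on $s$ and has side length $2^J$ of order $\sqrt s$. Call the $16^i$ dyadic subcubes of side $2^{J-i}$ the cubes of \emph{generation} $i$. By \eqref{eq:cover},
\begin{equation}\label{eq:tree}
S\text{ meets at most }C_24^i\text{ cubes of generation }i,\qquad0\le i\le J/4 .
\end{equation}

\paragraph{A polynomial that is large under the alternative.}
Fix $m\in\N$ with $2^m(\frac12-2\kappa)>\frac12$. Put $n=\lfloor J/(4m)\rfloor$ and $\ell_a=(m-a)n$ for $0\le a\le m$. For cubes $Q$ of generation at most $\ell_a$ we define polynomials $P_Q^{(a)}$ in $(\theta_\lambda)_{\lambda\in Q}$ recursively:
\begin{align*}
P^{(0)}_b&=|b|^{-1/2}\sum_{\lambda\in b}\theta_\lambda^2&&\text{for $b$ of generation }\ell_0,\\
P^{(a)}_Q&=4^{i-\ell_a}\sum_{b\subset Q,\ \mathrm{gen}(b)=\ell_a}P^{(a)}_b&&\text{for $Q$ of generation }i\le\ell_a,\\
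P^{(a+1)}_B&=\frac1{\sqrt n}\sum_{i=1}^n4^{-i}\sum_{Q\subset B,\ \mathrm{gen}(Q)=\ell_{a+1}+i}\big(P_Q^{(a)}\big)^2&&\text{for $B$ of generation }\ell_{a+1}.
\end{align*}
They are nonnegative, and $P_Q^{(a)}$ is homogeneous of degree $2^{a+1}$. Let $P=P^{(m)}_{\mathcal Q}$.

Let $x_a=4^{-\ell_a}\sum_bP_b^{(a)}(\theta)$, summed over the cubes of generation $\ell_a$ that meet $S$. For $i\le\ell_a$, the sum of $P_Q^{(a)}(\theta)$ over the cubes of generation $i$ that meet $S$ is at least $4^ix_a$. The Cauchy--Schwarz inequality and \eqref{eq:tree} give
\[
x_{a+1}\ge\frac1{\sqrt n}\sum_{i=\ell_{a+1}+1}^{\ell_a}4^{-i}\,\frac{(4^ix_a)^2}{C_24^i}=\frac{\sqrt n}{C_2}\,x_a^2 .
\]
By \eqref{eq:half}, $x_0\ge4^{-J}\|Af\|^2/2\ge cn^{-2\kappa}$. Hence, uniformly over the alternative and over $j$,
\begin{equation}\label{eq:mean}
P(\theta)=x_m\ge\frac{C_2}{\sqrt n}\big(cn^{1/2-2\kappa}\big)^{2^m}\to\infty .
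\end{equation}

\paragraph{The test.}
Write $P=\sum_\alpha P_\alpha\theta^\alpha$ and $[P]^2=\sum_\alpha\alpha!\,P_\alpha^2$. Let $T=\sum_\alpha P_\alpha\mathrm{He}_\alpha(y)$, where $y_\lambda=\langle Y_1,w_\lambda\rangle$ and $\mathrm{He}_\alpha$ are the monic Hermite polynomials for the standard Gaussian law. Then $\E_\theta T=P(\theta)$ and $\E_0T^2=[P]^2$.

We show that $[P]\le C$. Clearly $[P_b^{(0)}]^2=2$. Next,
\[
P_B^{(a+1)}=\sum_{b,b'\subset B}W_{bb'}P^{(a)}_bP^{(a)}_{b'},\qquad W=\frac1{\sqrt n}\sum_{i=1}^n4^{-i}\Pi_i ,
\]
where $b,b'$ have generation $\ell_a$, and $\Pi_i$ averages over the cubes of generation $\ell_{a+1}+i$. The $\Pi_i$ are nested orthogonal projections of rank $16^i$, so
\[
\|W\|_F^2=\frac1n\sum_{i,i'=1}^n4^{-|i-i'|}\le2 .
\]
Products $P_b^{(a)}P_{b'}^{(a)}$ that belong to different unordered pairs have no monomial in common. Moreover, $[UV]\le2^d[U][V]$ for homogeneous $U,V$ of degree $d$, because symmetrizing a tensor does not increase its norm. Thus $[P_B^{(a+1)}]\le C\max_b[P_b^{(a)}]^2$, and $m$ such steps give $[P]\le C$.

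Reject $H_0$ when $|T|>t$. The type I error is at most $C/t^2$. The Carbery--Wright inequality \cite[Theorem 8]{cw} states that a polynomial $T$ of degree at most $d$ in a Gaussian vector satisfies
\[
\Prob\big(|T|\le\epsilon(\E T^2)^{1/2}\big)\le Cd\,\epsilon^{1/d}.
\]
Since $\E_\theta T^2\ge P(\theta)^2$, the type II error is at most $C(t/P(\theta))^{1/2^{m+1}}$. By \eqref{eq:mean}, both errors tend to zero if $t\to\infty$ slowly enough.
\end{proof}

\subsection{Proof of the lower bound}

Let $k$ be a large integer and $L=\log k$. With independent standard Gaussian vectors $\xi_l\in\R^2$, define
\[
\Gamma(\zeta)=\sqrt k\sum_{l\ge1}\frac{e^{-l/k}}l\,\xi_l\,\zeta^l,\qquad Z(\theta)=\Gamma(e^{i\theta}).
\]
Almost surely the series converges for $|\zeta|<e^{1/k}$, and $Z(-\theta)=\overline{Z(\theta)}$. Let $\nu_\Gamma$ be the image under $Z$ of the measure $\sin^2\theta\,d\theta/(2\pi)$ on $[-\pi,\pi]$. For finite measures $\nu,\nu'$ on $\C^2$ and $z\in\C^2$ put
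\[
\I(\nu,\nu')=\iint e^{-|z-z'|^2}d\nu(z)\,d\nu'(z'),\qquad G(z)=\frac1{1+|z|^2}.
\]
The process $Z$ is analytic and far from Markovian. Nevertheless, its smoothed finite-dimensional densities obey bounds of Brownian type.

\begin{lemma}\label{lem:density}
Let $0<\theta_1<\dots<\theta_n<\pi$, $\tau_1=k$, and $\tau_i=1+k(\theta_i-\theta_{i-1})$ for $i\ge2$. For $x_1,\dots,x_n\in\C^2$ and $x_0=0$,
\begin{equation}\label{eq:density}
\E\prod_{i=1}^ne^{-|Z(\theta_i)-x_i|^2}\le\frac{C^n}{\theta_1(\pi-\theta_n)}\prod_{i=1}^n\tau_i^{-2}e^{-c|x_i-x_{i-1}|^2/\tau_i}.
\end{equation}
Consequently, for every deterministic finite measure $\nu$ and every $n\ge1$,
\begin{equation}\label{eq:moments}
\E\,\I(\nu_\Gamma,\nu)^n\le n!\,C^nk^{-n-1}\int\prod_{i=2}^nG(x_i-x_{i-1})\,d\nu(x_1)\cdots d\nu(x_n).
\end{equation}
\end{lemma}

\begin{proof}
We first bound a determinant, and then apply the bound to a Gaussian density.

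\paragraph{A determinant bound.}
Take distinct points $\zeta_1,\dots,\zeta_m$ on the unit circle, and let $g_l$ be the length of the arc from $\zeta_l$ counterclockwise to the next point. Let $\Sigma$ be the Gram matrix of the vectors $U_l=(\sqrt k\,e^{-q/k}q^{-1}\zeta_l^q)_{q\ge1}$. We claim that
\begin{equation}\label{eq:det}
\det(I+\Sigma)\ge c^m\prod_l(1+kg_l).
\end{equation}
The left side is the sum of all principal minors of $\Sigma$. It therefore suffices to prove $\det\Sigma_S\ge c^m\prod_{l\in S}kg_l$ for $S=\{l:g_l\ge2/k\}$. In the rest of this step, $i$ and $l$ range over $S$.

Put $a_l=e^{-g_l}\zeta_l$ and $V_l=(k^{-1/2}e^{q/k}q\,a_l^q)_{q\ge1}$. Then $|V_l|^2\le C/(kg_l^3)$ and $\langle U_i,V_l\rangle=\zeta_i\bar a_l/(1-\zeta_i\bar a_l)$. Cauchy's determinant formula, followed by Ptolemy's inequality and $|\zeta_l-a_l|\le g_l$, gives
\begin{align*}
|\det(\langle U_i,V_l\rangle)|&=\prod_l\frac{|a_l|}{1-|a_l|}\prod_{i<l}\frac{|\zeta_i-\zeta_l||a_i-a_l|}{|\zeta_i-a_l||\zeta_l-a_i|}\\
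&\ge\frac{c^m}{\prod_lg_l}\exp\Big(-\sum_{i<l}\frac{g_ig_l}{|\zeta_i-\zeta_l||a_i-a_l|}\Big).
\end{align*}
Label each pair so that the shorter arc, of length $d$, runs counterclockwise from $\zeta_i$ to $\zeta_l$. Then $g_i\le d$, $|\zeta_i-\zeta_l|\ge cd$, and $|a_i-a_l|\ge c(d+|g_i-g_l|)\ge c\max\{d,g_l\}$. There are two kinds of pairs.
\begin{itemize}
\item If $g_l>d$, the summand is at most $Cg_i/d$. For fixed $i$, the distance $d$ at least doubles from one such $l$ to the next. These terms sum to at most $C$.
\item If $g_l\le d$, the summand is at most $Cg_ig_l/(d+g_l)^2$. For fixed $l$, the intervals $(d-g_i,d)$ are disjoint. These terms sum to at most $C\int_0^\infty g_l(x+g_l)^{-2}dx=C$.
\end{itemize}
So the sum in the exponent is at most $Cm$. The claim now follows from
\[
|\det(\langle U_i,V_l\rangle)|^2\le\det\Sigma_S\prod_l|V_l|^2 .
\]

\paragraph{The density.}
Let $\eta_i$ be independent vectors in $\C^2$ with density $\pi^{-2}e^{-|z|^2}$, independent of $\Gamma$. Put $O_i=Z(\theta_i)+\eta_i$ and $O_0=0$. The left side of \eqref{eq:density} is $\pi^{2n}$ times the density of $(O_1,\dots,O_n)$.

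The two complex coordinates of this vector are independent and identically distributed. For one coordinate, $(O_i,\overline{O_i})_i$ has Hermitian covariance $I+\Sigma$, formed with the $2n$ points of arguments $\pm\theta_1,\dots,\pm\theta_n$. The corresponding gaps are $2\theta_1$, $2(\pi-\theta_n)$, and each $\theta_i-\theta_{i-1}$ twice. By \eqref{eq:det}, the real covariance matrix of one coordinate has determinant
\[
4^{-n}\det(I+\Sigma)\ge c^n\theta_1(\pi-\theta_n)\prod_{i=1}^n\tau_i^2 .
\]
This bounds the normalizing constant of the density.

For the exponent, note that for a deterministic sequence $(\xi_l)\in\ell^2$ both $|Z(\theta_1)|^2$ and $\int|Z'|^2d\theta$ are at most $Ck\sum|\xi_l|^2$. The Cauchy--Schwarz inequality on each interval $[\theta_{i-1},\theta_i]$ gives
\[
\sum_i|O_i-O_{i-1}|^2/\tau_i\le C\Big(\sum_l|\xi_l|^2+\sum_i|\eta_i|^2\Big).
\]
Hence the Gaussian vector $((O_i-O_{i-1})/\sqrt{\tau_i})_i$ has covariance at most $CI$. This proves \eqref{eq:density}.

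\paragraph{The moments.}
The lower half circle contributes to $\I(\nu_\Gamma,\nu)$ as the upper one does for the complex conjugate of $\nu$. Conjugation does not change the right side of \eqref{eq:moments}, so it suffices to treat the upper half. Expand the $n$-th power, order the times, and apply \eqref{eq:density} together with $\prod_i\sin^2\theta_i\le\theta_1(\pi-\theta_n)$. The first factor is at most $k^{-2}$. Integration over each further gap gives at most
\[
\frac1k\int_1^\infty\tau^{-2}e^{-c|x|^2/\tau}d\tau\le\frac Ck\,G(x).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:regular}
For large $k$, the following statements hold simultaneously on an event $\Omega$ of probability at least $1/2$:
\begin{itemize}
\item[(i)] $D(\Gamma)\le CkL$ and $\sup_\theta|Z(\theta)|\le C\sqrt k$;
\item[(ii)] $\int p(\Im z)^2\,d\nu_\Gamma(z)\ge ck^r$;
\item[(iii)] $\I(\nu_\Gamma,\nu_\Gamma)\le C/k$;
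\item[(iv)] $\sup_{x\in\C^2}\int G(z-x)\,d\nu_\Gamma(z)\le CL/k$.
\end{itemize}
\end{lemma}

\begin{proof}
We show that each failure probability can be made small by the choice of the constants.

\textit{(i)} We have $\E D(\Gamma)=2k\sum_l e^{-2l/k}/l\le2kL$. Moreover, $\E|Z(0)|^2\le Ck$ and $\E|Z(\theta)-Z(\theta')|^2\le Ck|\theta-\theta'|$, so Dudley's bound gives $\E\sup|Z|\le C\sqrt k$. Apply Markov's inequality.

\textit{(ii)} For $\theta\in[\pi/4,3\pi/4]$, the vector $\Im Z(\theta)$ is $\mathcal N(0,\varsigma^2I)$ with $\varsigma^2\ge k/4$. As $p$ is homogeneous and not zero, the probability that $|p(\Im Z(\theta))|<ck^{r/2}$ is uniformly small for small $c$. By Markov's inequality, with high probability this happens on at most half of the interval.

\textit{(iii)} Integrate \eqref{eq:density} with $n=2$ over $x_1\in\C^2$, once with $x_2=x_1$ and once with $x_2=\bar x_1$. This gives
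\[
\E e^{-|Z(\theta_1)-Z(\pm\theta_2)|^2/2}\le\frac{C\tau_2^{-2}}{\theta_1(\pi-\theta_2)} .
\]
Integration against the weights $\sin^2\theta_1\sin^2\theta_2$ yields $\E\,\I(\nu_\Gamma,\nu_\Gamma)\le C/k$.

\textit{(iv)} Fix $x$. Let $d\nu_x(y)=G(y-x)1_{|y-x|\le k}\,dy$ and $\varphi(y)=(1+|y-x|)^{-1}$. In $\R^4$, the convolution of $(1+|y|)^{-2}$ and $(1+|y|)^{-3}$ is at most $C(1+|y|)^{-1}$. Hence
\[
\int G(y'-y)\varphi(y)\,d\nu_x(y)\le C\varphi(y').
\]
Also, $1\le2k\varphi$ on the support of $\nu_x$, and $\int\varphi\,d\nu_x\le Ck$. So the integral in \eqref{eq:moments} for $\nu=\nu_x$ is at most $C^nk^2$, and
\[
\E\exp\big(ck\,\I(\nu_\Gamma,\nu_x)\big)\le Ck .
\]
A union bound shows that, with probability tending to one, $\I(\nu_\Gamma,\nu_x)\le CL/k$ for all $x\in\Z^4$ with $|x|\le k/2$. Under (i), these $x$ satisfy $\int G(z-x)\,d\nu_\Gamma(z)\le C\,\I(\nu_\Gamma,\nu_x)$. Moving $x$ by at most one changes $G(z-x)$ by a bounded factor, which covers all $|x|\le k/4$. For larger $|x|$, (i) gives $G(z-x)\le C/k^2$ on the support of $\nu_\Gamma$.
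\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $k=\lfloor c_0s/\log s\rfloor$ and $t^2=c_2k/\sqrt L$, with small constants $c_0,c_2$ chosen below. Draw $\Gamma$ conditionally on $\Omega$, take $F$ from Lemma \ref{lem:disc}, and put
\[
F^\circ(\zeta)=\tfrac12(1-\zeta^2)F(\zeta),\qquad\Phi(\zeta)=k^{-r/2}p(\partial)F^\circ(\zeta)=\sum_{l\ge0}\Phi_l\zeta^l .
\]
The operator $p(\partial)$ acts in the spatial variable, and the functions $\Phi_l$ are real. Up to a phase, $F^\circ(e^{i\theta})=\sin\theta\cdot e(Z(\theta))$.

\paragraph{The Gram matrix.}
Differentiating the Gaussian integral shows that $\langle p(\partial)e(z),p(\partial)e(z')\rangle$ equals $\langle e(z),e(z')\rangle$ times a fixed polynomial of degree $2r$ in $z-\bar z'$. The same holds for $p^2$, with degree $4r$. Recall that $|\langle e(z),e(z')\rangle|^2=e^{-|z-z'|^2}$. By (i), on the unit circle we have $\|\Phi\|\le C$ and $\|p(\partial)^2F^\circ\|\le Ck^r$. For two curves $\Gamma,\Gamma'$ satisfying (i), Parseval's identity gives
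\begin{equation}\label{eq:frob}
\sum_{l,l'}\langle\Phi_l,\Phi'_{l'}\rangle^2\le C\,\I(\nu_\Gamma,\nu_{\Gamma'}).
\end{equation}

By Plancherel's theorem, $\|p(\partial)e(z)\|^2$ is the integral of $p(2\Im z+\cdot)^2$ against the standard Gaussian law. This is at least $c\,p(\Im z)^2$, since all norms on polynomials of degree at most $r$ are equivalent. Thus (ii) gives $\sum_l\|\Phi_l\|^2\ge c_1>0$. On the other hand, by integration by parts, the Cauchy--Schwarz inequality and Lemma \ref{lem:disc},
\[
\sum_{l\ge s}\|\Phi_l\|^2\le k^{-r}\sum_{l\ge s}\|F_l^\circ\|\,\|p(\partial)^2F_l^\circ\|\le C\Big(\sum_{l\ge s-2}\|F_l\|^2\Big)^{1/2}\le C\sqrt{\frac{D(\Gamma)}{s-2}} .
\]
Choose $c_0$ so that the last expression is at most $c_1/2$. Then the matrix $M=(\langle\Phi_l,\Phi_{l'}\rangle)_{l,l'<s}$ has $\tr M\ge c_1/2$. By \eqref{eq:frob} and (iii), it also has $\|M\|_F^2\le C/k$.

\paragraph{Bayesian alternative.}
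Let $\Pi$ be the spectral projection of $M$ for the eigenvalues not exceeding $1/(2t^2)$. The other eigenvalues have sum at most $2t^2\|M\|_F^2=O(L^{-1/2})$. With $\varepsilon\sim\mathcal N(0,I_s)$ independent of $\Gamma$, define
\[
v=t\sum_{l<s}(\Pi\varepsilon)_l\,\Phi_l .
\]
Given $\Gamma$, the variable $\|v\|^2/t^2$ has mean at least $c_1/3$ and variance at most $2\|M\|_F^2$. With probability tending to one, therefore,
\begin{equation}\label{eq:good}
\|v\|^2\ge\frac{c_1t^2}4\ge\frac{cs}{(\log s)^{3/2}}\qquad\text{and}\qquad t\sum_{l<s}|(\Pi\varepsilon)_l|\le s^2 .
\end{equation}

\paragraph{The second moment.}
Let $v'$ be an independent copy of $v$. Given the two curves, $\langle v,v'\rangle=\varepsilon^TW\varepsilon'$ for a matrix $W$. The spectral truncation ensures that $W$ has operator norm at most $1/2$. So, by \eqref{eq:frob},
\[
\E\big[e^{\langle v,v'\rangle}\,\big|\,\Gamma,\Gamma'\big]=\det(I-W^TW)^{-1/2}\le e^{\|W\|_F^2}\le\exp\big(Ct^4\I(\nu_\Gamma,\nu_{\Gamma'})\big).
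\]
Fix $\Gamma'$ and integrate over $\Gamma$. Conditioning on $\Omega$ costs at most a factor two, so \eqref{eq:moments} and (iv) give
\[
\E\big[\I(\nu_\Gamma,\nu_{\Gamma'})^n\,\big|\,\Gamma'\big]\le2\,n!\,C^nk^{-n-1}\Big(\frac{CL}k\Big)^{n-1}\le\frac{n!}L\Big(\frac{CL}{k^2}\Big)^n,\qquad n\ge1 .
\]
Since $t^4=c_2^2k^2/L$, a small $c_2$ gives $\E e^{\langle v,v'\rangle}\le1+1/L$. This expectation is the second moment under $\Prob_0$ of the likelihood ratio of the mixture $\E\,\Prob_v$. Hence the total variation distance between this mixture and $\Prob_0$ is at most $1/(2\sqrt L)$.

\paragraph{Realization by $s$ wavelets.}
Let $\epsilon=s^{-5}$ and $\zeta_m=m\epsilon$ for $0\le m<s$. By the maximum principle, $F^\circ(\zeta_m)$ is $h(\cdot-\Gamma(\zeta_m))$ times a real number of modulus at most one. By the Schwarz lemma and (i), the real points $\Gamma(\zeta_m)$ have modulus $O(s^{-3})$. For $l<s$, the divided difference
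\[
\Phi[\zeta_0,\dots,\zeta_l]=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\Phi(\zeta)\,d\zeta}{\prod_{m\le l}(\zeta-\zeta_m)}
\]
differs from $\Phi_l$ by at most $Cs^2\epsilon$. It is a real linear combination of the $\Phi(\zeta_m)$, with coefficients of absolute sum at most $(2/\epsilon)^s$.

In the definition of $v$, replace each $\Phi_l$ by this divided difference. Then replace $p(\partial)h(\cdot-\Gamma(\zeta_m))$ by $\psi_j*h(\cdot-x_m)$, where $x_m$ is a nearest point of $2^{-j}I_j$. The result is $Af$ for some $f\in\mathcal F_{j,s}$. If $j\ge8s\log s$, then on the event \eqref{eq:good} we obtain from \eqref{eq:taylor} that
\[
\|Af-v\|\le Cs^4\epsilon+Cs^2(2/\epsilon)^s2^{-j}\le C/s .
\]
On this event, $f$ belongs to the alternative with $\mu=c\sqrt s\,(\log s)^{-3/4}$, and $\Prob_{Af}$ is within $C/s$ of $\Prob_v$ in total variation. Bounding the maximal type II error from below by its average, we conclude that
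\[
\gamma_{j,s}(\mu)\ge1-\frac1{2\sqrt L}-\frac Cs-\Prob\big(\text{\eqref{eq:good} fails}\big).
\]
The right side does not depend on $j$ and tends to one.
\end{proof}

\subsection{Remaining proofs}

Corollary \ref{cor} follows from the two theorems because $\gamma_{j,s}$ is nonincreasing.

\begin{proof}[Proof of Lemma \ref{lem:packing}]
Suppose that $N>2s/k$. We shall find a point $w=w_i$ and an entire function $f$ that vanishes on $X-w$ and satisfies
\begin{equation}\label{eq:goal}
\|1-f\|_*<e^{-k}/16,\qquad\text{where }\|g\|_*=\sup_{y\in\C^2}|g(y)|e^{-|y|^2/4}.
\end{equation}
This is a contradiction. Indeed, for entire $g$ with $\|g\|_*<\infty$, the second formula in \eqref{eq:barg} gives
\[
\sum_{x\in X}c_x\,g(x-w)\langle e(x),e(w)\rangle=\pi^{-2}\int g(z-w)\,\tilde v(z)\langle e(z),e(w)\rangle\,dz .
\]
Since $|\tilde v|\le1$, the right side has modulus at most $16\|g\|_*$. For $g=1-f$ the left side is $\tilde v(w)$.

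Put $\rho=a\sqrt k$. We first choose $a\ge4$ large, and then $K\ge3a$ large. In this proof $C$ is absolute and $C_a$ depends only on $a$.

\paragraph{Two functions that vanish on the sources.}
For $q(t)=\sum_{m<k}b_m(t/\rho)^m$, call $\max_m|b_m|$ the \emph{size} of $q$. If the size is at most one, then
\begin{equation}\label{eq:poly}
|q(t)|\le(1+|t|/\rho)^k\le e^{k+|t|^2/64}.
\end{equation}
Let $B_l(z)=\exp((2z\cdot\bar w_l-|w_l|^2)/32)$, so that $|B_l(z)|=\exp((|z|^2-|z-w_l|^2)/32)$. For $\nu\in\{1,2\}$, call an index $i$ \emph{$\nu$-good} if some function
\[
\sum_{l=1}^Nq^{(l)}\big((z-w_l)_\nu\big)B_l(z)
\]
vanishes on $X$, where all $q^{(l)}$ have degree less than $k$ and size at most one, and $q^{(i)}$ has size one.

Every set of more than $s/k$ indices contains a $\nu$-good one. To see this, note that the polynomials with these indices have more than $s$ coefficients in total, whereas vanishing on $X$ imposes at most $s$ linear conditions. A nonzero solution can be divided by its largest size. As $N>2s/k$, some index $i$ is both $1$-good and $2$-good. Let $w=w_i$.

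Divide the two corresponding functions by $B_i$ and substitute $z=w+y$. We obtain entire functions
\[
g_\nu(y)=q_\nu(y_\nu)+\epsilon_\nu(y),\qquad\nu=1,2,
\]
which vanish on $X-w$, with $q_\nu$ of size one. Put $d_l=w_l-w$. By \eqref{eq:poly},
\[
|\epsilon_\nu(y)|\le\sum_{l\ne i}e^{k+|y|^2/32-|y-d_l|^2/64}\le e^{k+3|y|^2/64}\sum_{l\ne i}e^{-|d_l|^2/128}.
\]
The points are $K\sqrt k$-separated, so the last sum is at most $Ce^{-K^2k/256}$. Cauchy's estimates now give
\begin{equation}\label{eq:eps}
|\epsilon_\nu(y)|+|\nabla\epsilon_\nu(y)|\le\eta\,e^{|y|^2/16},\qquad\eta=Ce^{k-K^2k/256}.
\end{equation}

\paragraph{A third function.}
There are radii $\rho_\nu\in[\rho,2\rho]$ such that $|q_\nu|\ge e^{-Ck}$ on the circle $|t|=\rho_\nu$. Indeed, choose $t_0$ with $|t_0|=\rho$ and $|q_\nu(t_0)|\ge1$. If $t_m$ are the roots of $q_\nu$, then
\[
|q_\nu(t)|\ge\prod_m\frac{\big||t|-|t_m|\big|}{\rho+|t_m|},
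\]
and the logarithm of each factor has average at least $-C$ over $|t|\in[\rho,2\rho]$.

Let $\Delta$ be the closed bidisc with radii $\rho_1,\rho_2$. It does not meet $X-w$, since $K\ge3a$. For large $K$, \eqref{eq:eps} shows that $|g_\nu|\ge e^{-Ck}/2$ on the face $\{\zeta\in\Delta:|\zeta_\nu|=\rho_\nu\}$. Write $g=(g_1,g_2)$ and
\[
M(\zeta,y)=\int_0^1Dg(y+t(\zeta-y))\,dt,\qquad\text{so that}\qquad g(\zeta)-g(y)=M(\zeta,y)(\zeta-y).
\]
Define the entire function
\[
R(y)=\frac1{(2\pi i)^2}\oint_{|\zeta_1|=\rho_1}\oint_{|\zeta_2|=\rho_2}\frac{\det M(\zeta,y)}{g_1(\zeta)g_2(\zeta)}\,d\zeta_2\,d\zeta_1 .
\]
We claim that $R$ vanishes on $X-w$. Let $y\in X-w$, and assume by symmetry that $|y_1|>\rho_1$. Since $g(y)=0$, Cramer's rule turns the integrand into
\[
\frac{M_{22}}{(\zeta_1-y_1)g_2(\zeta)}-\frac{M_{12}}{(\zeta_1-y_1)g_1(\zeta)} .
\]
For $|\zeta_2|=\rho_2$, the first term is holomorphic in $\zeta_1$ on $|\zeta_1|\le\rho_1$. For $|\zeta_1|=\rho_1$, the second term is holomorphic in $\zeta_2$ on $|\zeta_2|\le\rho_2$. Both integrate to zero, which proves the claim.

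\paragraph{Approximating the constant function.}
Write $q[\zeta,t]=(q(\zeta)-q(t))/(\zeta-t)$. With integrals over $|\zeta|=\rho_\nu$, define the polynomials
\begin{gather*}
R_\nu(t)=\frac1{2\pi i}\oint\frac{q_\nu[\zeta,t]}{q_\nu(\zeta)}\,d\zeta,\qquad
T_\nu(t)=\frac1{2\pi i}\oint\Big(\frac t\zeta\Big)^k\frac{q_\nu[\zeta,t]}{q_\nu(\zeta)}\,d\zeta,\\
U_\nu(t)=\frac1{2\pi i}\oint\frac{1-(t/\zeta)^k}{(\zeta-t)\,q_\nu(\zeta)}\,d\zeta .
\end{gather*}
The function $(1-(t/\zeta)^k)/(\zeta-t)=\sum_{m<k}t^m\zeta^{-m-1}$ has residue one, and therefore
\begin{equation}\label{eq:bezout}
1-q_\nu U_\nu=R_\nu-T_\nu .
\end{equation}
On the circle we have $\rho\,|q_\nu[\zeta,t]|\le2^k(1+|t|/\rho)^k$. Using \eqref{eq:poly} and $(|t|/\rho)^k\le(2/a)^ke^{|t|^2/8}$, we get
\begin{equation}\label{eq:sizes}
|R_\nu(t)|+|U_\nu(t)|\le C^ke^{|t|^2/64},\qquad|T_\nu(t)|\le(C/a)^ke^{9|t|^2/64}.
\end{equation}

Regard the polynomials with index $\nu$ as functions of $y_\nu$, and put
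\[
f=R+g_1U_1+g_2U_2(1-q_1U_1),\qquad f_0=R_1R_2+q_1U_1+q_2U_2(1-q_1U_1).
\]
Then $f$ vanishes on $X-w$. By \eqref{eq:bezout}, $f_0-1=R_1T_2+T_1R_2-T_1T_2$, so \eqref{eq:sizes} gives $\|f_0-1\|_*\le(C/a)^k$.

For $\zeta\in\Delta$, \eqref{eq:eps} shows that the entries of $M(\zeta,y)$ differ from those of $\mathrm{diag}(q_1[\zeta_1,y_1],q_2[\zeta_2,y_2])$ by at most $\eta e^{C_ak+|y|^2/16}$. On the domain of integration, $1/(g_1g_2)$ differs from $1/(q_1q_2)$ by at most $\eta e^{C_ak}$. Hence $\|R-R_1R_2\|_*\le\eta e^{C_ak}$. By \eqref{eq:poly}, \eqref{eq:eps} and \eqref{eq:sizes}, the remaining terms of $f-f_0$ obey the same bound. Altogether,
\[
\|1-f\|_*\le(C/a)^k+e^{C_ak-K^2k/256}.
\]
Choosing $a$ and then $K$ large gives \eqref{eq:goal} for every $k\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:disc}]
On the unit circle, $|\Gamma(\zeta)|^2=\Gamma(\zeta)\cdot\Gamma(1/\zeta)=\sum_{l\in\Z}b_l\zeta^l$. This Laurent series converges in an annulus around the circle, and $b_l=b_{-l}\in\R$. Put $H(\zeta)=b_0/2+\sum_{l\ge1}b_l\zeta^l$. Then $2\Re H=|\Gamma|^2$ on the circle, so $\|F\|^2=\exp(|\Gamma|^2-2\Re H)$ equals one there. For $\rho$ near one, Parseval's identity gives
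\[
\sum_l\|F_l\|^2\rho^{2l}=\frac1{2\pi}\int_{-\pi}^\pi\exp\big(|\Gamma(\rho e^{i\theta})|^2-2\Re H(\rho e^{i\theta})\big)\,d\theta .
\]
Differentiate at $\rho=1$, where the exponent vanishes. The circular mean of $\Re H$ does not depend on $\rho$, and that of $|\Gamma|^2$ is $\sum_l|\Gamma_l|^2\rho^{2l}$. This gives $\sum_ll\,\|F_l\|^2=\sum_ll\,|\Gamma_l|^2$.
\end{proof}

\end{document}
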